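\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[sort&compress,numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\emp}{\widehat{\mathsf{err}}_\gamma}
\newcommand{\vc}{\mathsf{vc}_\gamma}

\title{Sharp Generalization Bounds for Learned Stability Certificates}
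\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lyapunov function or contraction metric for an unknown system can be fitted
to sampled trajectories. Boffi, Tu, Matni, Slotine and Sindhwani bounded the
probability that the result fails on a new trajectory. We determine the optimal
form of this bound. Our main theorem covers arbitrary certificate classes and
any number of violated training constraints, and involves only a shattering
dimension at the training margin. It extends the relative deviation inequality
of Li, Long and Srinivasan, in one-sided form, to partial concept classes.
We also sharpen the rates for parametric, sum-of-squares and kernel classes, and
prove a dimension-free rate for minimum-norm solutions of convex certificate
programs. Smooth planar systems give matching lower bounds for the general,
parametric and minimum-norm rates. Finally, under additional smoothness, finitely
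many trajectories certify exponential decrease with no excluded ball around the
equilibrium.
\end{abstract}

\section{Introduction}

Stability of a nonlinear system is usually proved by exhibiting a
\emph{certificate}, such as a Lyapunov function or a contraction metric, that
satisfies a differential inequality along the flow. When the system is available
only through a simulator or an experiment, the inequality cannot be checked
symbolically. One can instead impose it on $n$ sampled trajectories and ask how
often it fails on the others.

\citet{boffi} gave a general answer. If a member of a class $\calV$ satisfies all
sampled constraints with margin $\gamma$, its failure probability is of order at
most $\calR_n^2(\calV)\log^3(n)/\gamma^2$, where $\calR_n$ is the worst-case
Rademacher complexity. They evaluated this bound for three families of classes,
and deduced that a learned Lyapunov function decreases outside a small ball.
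They left open how conservative these results are. Moreover, certificates
trained by gradient methods typically violate a few constraints, so one wants a
bound that remains sharp when violations are present.

\paragraph{Contributions.}
Let $\err(V)$ be the failure probability of $V$, let $\emp(V)$ be the fraction of
training trajectories on which it misses the margin, and let $v$ be the number
of trajectories that $\calV$ can shatter with margin $\gamma$.
Our main result, Theorem~\ref{thm:main}, states that with probability $1-\delta$,
for all $V\in\calV$,
\begin{align}
 \err(V)\le\emp(V)+C\sqrt{\frac{\err(V)}{n}
 \Big(v\log\frac{e}{\err(V)}+\log\frac1\delta\Big)}\:. \label{eq:main}
\end{align}
No boundedness, convexity or Lipschitz assumption is needed, and the bound is
optimal up to the constant. The proof chains predictors trained on a hybrid
sample, made of satisfied training constraints and fresh violated ones.

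We then improve each of the explicit rates of \cite{boffi}. The table lists the
bounds on $n\cdot\err$ at fixed confidence when no constraint is violated. Here
$R\ge1$ is the radius of the class times a Lipschitz constant, divided by $\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Class & \citet{boffi} & This paper\\\hline
Arbitrary, with $\varrho=\calR_n^2/\gamma^2$ & $n\varrho\log^3n$ & $n\varrho\log(e+1/\varrho)$ \ (optimal)\\
$k$ parameters & $R^2k\log^3n$ & $k\log(1+R)$ \ (optimal)\\
Sum of squares, $d\times d$ & $R^2d\log^2d\,\log^3n$ & $R^2d$\\
\quad convex case, minimum norm & same & $R^2$\\
Kernel on $\R^p$ & $R^4(p+\log n)\log^3n$ & $R^2$
\end{tabular}
\end{center}
The fourth row comes from our second main result, Theorem~\ref{thm:minnorm},
which holds for general convex constraints in a Hilbert space. Our lower bounds
answer the question of \cite{boffi} about conservatism.
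Section~\ref{sec:global} removes the excluded ball.

\section{Related Work}

\paragraph{Learning certificates from data.}
Our framework is that of \cite{boffi}, which \citet{zhang} extend to perturbed
dynamics. \citet{km} study the related problem of learning a controller together
with a certificate. They obtain a parametric rate $k\log(1+R\sqrt n)/n$, a $1/n$
kernel rate whose constant depends on the number of records per trajectory, and
an excluded ball of radius $O(\err^{1/p})$. They also prove a $k/n$ lower bound
for a fixed synthesis architecture in state dimension at least $2k+1$. Our lower
bounds hold in the plane and capture the dependence on the margin.

\paragraph{Margin bounds and partial concept classes.}
The general bound of \cite{boffi} comes from \citet{sst}. For a VC class of sets,
with no margin, \eqref{eq:main} is due to \citet{lls}. With a margin, bounds of
this strength were proved by Larsen and Schalburg for halfspaces \cite{ls1} and
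for voting over a finite base class \cite{ls2}. For voting over a VC class,
\citet{hl} come close to it, and \citet{hog} obtains a tight bound for AdaBoost
by a ghost sample and a VC count. Our Proposition~\ref{prop:hard}, the case of no
violations, is an argument of the same kind.

A margin turns $\calV$ into a partial concept class \cite{bl,ahhm}. Such classes
need not have covers of polynomial size \cite{ahhm}, which obstructs the proof of
\cite{lls}. Following \citet{aiyer}, the optimal \emph{additive} rate $\sqrt{v/n}$
was obtained by \citet{ahmw} for uniform convergence at a single scale, and by
\citet{zou} for agnostic learning of partial concepts. Both chain approximations
that are close to one another, as we do. To our knowledge, the
\emph{relative} bound \eqref{eq:main}, which is sharp at all intermediate error
levels as well, is new.

\paragraph{Random convex programs.}
The scenario bound of \citet{cg} is linear in the number of variables.
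\citet{lauer} gives dimension-free margin bounds that grow with the number of
pieces in a constraint, which for us is the number of time steps.
Online-to-batch conversion \cite{littlestone} also gives dimension-free rates,
but not for the minimum-norm solution used in practice. For that solution,
\citet{hk} prove the rate $(R^2+\log(1/\delta))/n$ when each sample contributes
one linear constraint. We adapt their entropy induction to convex constraints,
and show that their rate is false in this generality.

\section{Learning Certificates Framework}

\subsection{Problem Statement}

Let $\varphi_t$ be the flow of an unknown system $\dot x=f(x)$ on $\R^p$.
Fix a compact set $X$ of initial conditions and an interval $T\subseteq\R_+$
containing $0$ on which their trajectories exist. We observe the trajectories
from i.i.d.\ points $\xi_1,\dots,\xi_n$ with law $\calD$ on $X$. A known function $h$
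scores each member of a class $\calV$ of continuously differentiable functions:
\[
 h(\xi,V):=\sup_{t\in T}h\big(\varphi_t(\xi),\dot\varphi_t(\xi),
 V(\varphi_t(\xi)),\nabla V(\varphi_t(\xi))\big)\:.
\]
For a margin $\gamma>0$, the learning problem is
\begin{align}
 \operatorname{find}\ V\in\calV\quad\text{s.t.}\quad
 h(\xi_i,V)\le-\gamma\:,\quad i=1,\dots,n\:. \label{eq:opt}
\end{align}
We write
\[
 \err(V):=\Pr_{\xi\sim\calD}\{h(\xi,V)>0\}\:,\qquad
 \emp(V):=\tfrac1n\#\{i:h(\xi_i,V)>-\gamma\}\:.
\]
The letters $C,c$ denote positive universal constants, and $\delta\in(0,1)$.
We make the usual convention that events quantified over $\calV$ are measurable
and have measurable witnesses. This holds, for instance, when $\calV$ is
indexed by a Borel subset of a Polish space and the score is jointly Borel.

\subsubsection{Lyapunov stability analysis}
The choice $h=\ip{\nabla V(x)}{\dot x}+\lambda V(x)$ asks $V$ to decay at rate
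$\lambda$. This expression vanishes at the equilibrium $0$. If trajectories
approach it, one can divide by $\norm x^2$, which leaves $\err$ unchanged and
makes a positive margin possible.

\subsubsection{Contraction metrics}
The same score, applied to $V(x,\delta x)=\delta x^\T M(x)\delta x$ and to the
system augmented by $\delta\dot x=\frac{\partial f}{\partial x}\delta x$,
expresses contraction in the metric $M$. In both examples $h(\xi,V)$ is a supremum
of linear functions of $V$, and hence is convex in $V$.

\section{Generalization Error Results}\label{sec:gen}

Call $b\in\{0,1\}^m$ a \emph{pattern} on $(y_1,\dots,y_m)\in X^m$ if some
$V\in\calV$ has $h(y_i,V)>0$ whenever $b_i=1$ and $h(y_i,V)\le-\gamma$ whenever
$b_i=0$. Let $\vc(\calV)$ be the largest $m$ for which some $m$-tuple carries
all $2^m$ patterns. It is at most the fat-shattering dimension of the scores at
width $\gamma/2$.

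\begin{thm}\label{thm:main}
Let $v\ge\max\{1,\vc(\calV)\}$ be an integer. With probability at least
$1-\delta$, every $V\in\calV$ satisfies \eqref{eq:main} with $C=420$.
On the same event, writing $\hat e=\emp(V)$ and $0\log(1/0)=0$,
\begin{align}
 \err(V)\le\hat e+O(1)\left(
 \sqrt{\frac{\hat e\,\big(v\log(e/\hat e)+\log(1/\delta)\big)}{n}}
 +\frac{v\log(e+n/v)+\log(1/\delta)}{n}\right). \label{eq:emp}
\end{align}
\end{thm}

The next result relates $\vc(\calV)$ to the quantity used in \cite{boffi},
\[
 \calR_n(\calV):=\sup_{y_1,\dots,y_n\in X}\E\sup_{V\in\calV}
 \frac1n\Big|\sum_{i=1}^n\varepsilon_ih(y_i,V)\Big|\:,
\]
where the $\varepsilon_i$ are independent uniform signs. It also gives small
constants when no constraint is violated. Put $\Gamma_v(m):=\sum_{j\le v}\binom mj$.

\begin{prop}\label{prop:hard}
Let $v=\vc(\calV)$ and $\varrho=\calR_n^2(\calV)/\gamma^2$. Then
$\min\{v,n\}\le16n\varrho$. The probability that some solution of \eqref{eq:opt}
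has $\err\ge\epsilon$ is at most $\Gamma_v(n)(1+\epsilon)^{-n}$. In particular,
with probability at least $1-\delta$, every solution $\hat V_n$ satisfies
\begin{align}
 \err(\hat V_n)\le C\left(\varrho\log\Big(e+\frac1\varrho\Big)
 +\frac{\log(1/\delta)}n\right). \label{eq:rad}
\end{align}
\end{prop}

Compared with Lemma~4.1 of \cite{boffi}, three logarithms have become one, and
the range of $h$ has disappeared. The proofs use nothing about dynamics. For
example, unit-norm halfspaces have $v=O(1/\gamma^2)$, and voting classifiers over
a base class of VC dimension $d$ have $v=O(d/\gamma^2)$. Thus \eqref{eq:emp}
recovers the bound of \cite{ls1} and gives its analogue for voting over any VC class.

\subsection{Lipschitz parametric function classes}

When $\calV$ has small covers in a uniform norm, the last logarithm in $n$ can
also be removed. The three bounds in this subsection and the next use standard
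tools. The gain comes from covering once, at the scale of the margin.

\begin{assume}[Regularity, as in \cite{boffi}]\label{as:lip}
The functions in $\calV$ are scalar, all trajectories from $X$ stay in a compact
set $S$, and $|h(\xi,V)-h(\xi,V')|\le L_h\norm{V-V'}_{\calV}$ on $X\times\calV\times\calV$,
where $\norm V_{\calV}:=\sup_{x\in S}\norm{(V(x),\nabla V(x))}$.
\end{assume}

\begin{thm}\label{thm:param}
In each case below, with probability at least $1-\delta$, every solution
$\hat V_n$ of \eqref{eq:opt} satisfies the stated bound.
\begin{enumerate}
\item[(a)] If $\calV=\{V_\theta:\theta\in\R^k,\ \norm\theta\le B\}$, each map
$\theta\mapsto h(\xi,V_\theta)$ is $L$-Lipschitz, and $R=BL/\gamma$, then
\[ \err(\hat V_n)\le\frac{k\log(1+4R)+\log(1/\delta)}n\:. \]
\item[(b)] Let $\calV=\{z(x)^\T Qz(x):Q\succeq0,\ \norm Q_F\le B\}$ with
$z:\R^p\to\R^d$. Suppose Assumption~\ref{as:lip} holds, with $\norm z\le B_z$ and
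$\norm{\partial z/\partial x}\le B_{Dz}$ on $S$. If
$R=BL_h(B_z^2+2B_zB_{Dz})/\gamma$, then
\[ \err(\hat V_n)\le\frac{CR^2d+\log(1/\delta)}n\:. \]
\end{enumerate}
\end{thm}
In the notation of \cite[Theorem~4.2]{boffi}, part (a) applies with
$L=L_h(L_g+L_{\nabla g})$.

\subsection{Reproducing kernel Hilbert space function classes}

Let $\nu$ be a probability distribution on pairs $\theta=(w,b)\in\R^p\times\R$
with $\norm\theta\le B_\theta$. Consider the kernel ball
\begin{align}
 \calV=\Big\{V_a(x)=\int a(\theta)\phi(\ip xw+b)\,d\nu(\theta):
 \norm a_{L^2(\nu)}\le B\Big\}\:. \label{eq:rkhs}
\end{align}
It contains the class of \cite[Theorem~4.4]{boffi}, which requires $\sup|a|\le B$.

\begin{thm}\label{thm:rkhs}
Suppose Assumption~\ref{as:lip} holds, $\norm x\le B_S$ on $S$, $|\phi|\le1$,
$|\phi'|\le L_\phi$, and $\phi'$ is $L_{\phi'}$-Lipschitz. Let
$R=BL_h\big(1+B_\theta(B_S+1)(L_\phi+B_\theta L_{\phi'})\big)/\gamma$.
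With probability at least $1-\delta$, every solution of \eqref{eq:opt} over
\eqref{eq:rkhs} satisfies $\err(\hat V_n)\le(CR^2+\log(1/\delta))/n$.
\end{thm}

The proofs also bound $\vc(\calV)$ for these three classes by $O(k\log(1+R))$,
$O(R^2d)$ and $O(R^2)$. Theorem~\ref{thm:main} therefore applies to all of them
when some constraints are violated.

\subsection{Minimum-norm certificates}

\begin{assume}[Convexity]\label{as:convex}
The candidates $V_w$ are indexed by a closed convex subset $\calW$ of a separable
Hilbert space, and each map $w\mapsto h(\xi,V_w)$ is convex and $L$-Lipschitz.
\end{assume}

\begin{thm}\label{thm:minnorm}
Suppose Assumption~\ref{as:convex} holds. Fix $B>0$ and let $R=BL/\gamma$.
With probability at least $1-\delta$, the following is true. If \eqref{eq:opt} is
feasible over $\{V_w:w\in\calW,\ \norm w\le B\}$, then the point $\hat w\in\calW$ of
least norm with $h(\xi_i,V_{\hat w})\le-\gamma/2$ for all $i$ satisfies
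\[
 \err(V_{\hat w})\le C\,\frac{R^2\sqrt{\log(e/\delta)}+\log(e/\delta)}n\:.
\]
\end{thm}

Neither the number of parameters nor the number of time steps appears. For
sum-of-squares Lyapunov functions, $\calW$ is the positive semidefinite cone and
the score is positively homogeneous. Halving the margin then only rescales the
solution. Hence the minimum-norm solution of \eqref{eq:opt} itself improves on
Theorem~\ref{thm:param}(b) by a factor $d$ at fixed confidence.

One might expect the bound $(R^2+\log(1/\delta))/n$ of \cite{hk} to hold here.
It does not.

\begin{prop}\label{prop:tail}
For all integers $1\le t\le n$ there are a distribution and a score satisfying
Assumption~\ref{as:convex}, with $R^2=64n/\sqrt t$, such that \eqref{eq:opt} is
always feasible and $\Pr\{\err(V_{\hat w})\ge1/2\}\ge(2n)^{-2t}$.
\end{prop}

With $\delta=(2n)^{-2t}$, this error is at least
$cR^2\sqrt{\log(1/\delta)/\log(2n)}/n$. So the factor $\sqrt{\log(e/\delta)}$ is
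necessary up to $\sqrt{\log n}$. For $t=\lceil n^{2/3}\rceil$ the error is at least
$1/2$ although $(R^2+\log(1/\delta))/n\to0$. The score in this example is an
abstract maximum of affine functions; we do not derive it from a flow.

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
Let $p=2$, $T=[0,1]$, $h=\ip{\nabla V}{\dot x}+V$ and $\gamma=e^{-2}$. Each statement
below holds for a suitable $\calD$ and for smooth systems with $f(0)=0$ and
$\norm{\varphi_t(x)-\varphi_t(x')}\le Ce^{-t}\norm{x-x'}$.
\begin{enumerate}
\item[(a)] For $v\ge1$ and $n\ge Cv$, there is a class with $\vc(\calV)=v$ and
$\calR_n^2(\calV)\le Cv/n$ such that, with probability at least $1/2$, some
solution of \eqref{eq:opt} has $\err\ge c\,v\log(n/v)/n$.
\item[(b)] For integers $v\ge1$ and $N\ge Cv$, $r=v/N$ and $n\ge N\log(1/r)$, there is a
class with $\vc(\calV)=v$ such that, with probability at least $1/2$, some $V$ has
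$\err(V)=r$ and $\err(V)-\emp(V)\ge c\sqrt{rv\log(1/r)/n}$.
\item[(c)] For $k\ge1$, $B\ge4$ and $n\ge k\log_2B$, there are a smooth class as in
Theorem~\ref{thm:param}(a) with $L\le C$, and a family of systems for which
\eqref{eq:opt} is always feasible, with the following property. Every learner that
returns a $C^1$ function positive on $X$ has, for some system in the family,
$\err\ge c\,k\log(B)/n$ with probability at least $1/7$.
\item[(d)] For $B\ge2$ and $n\ge B^2$, statement (c) holds for a class as in
Theorem~\ref{thm:minnorm}, with the lower bound $cB^2/n$.
\end{enumerate}
\end{thm}

Parts (a) and (b) match the complexity terms in \eqref{eq:main}, \eqref{eq:emp} and
\eqref{eq:rad}. Parts (c) and (d) show that Theorems~\ref{thm:param}(a) and
\ref{thm:minnorm} are minimax optimal at small fixed $\delta$, even against
learners that leave the class.

\section{Global Stability Results}\label{sec:global}

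Theorem~5.1 of \cite{boffi} certifies decrease only outside a ball. Making its
radius $\zeta$ small takes on the order of $k\zeta^{-2p}$ trajectories there. We
remove the ball under two additional hypotheses: $X$ contains a neighborhood of
the origin, and the decrease condition has a Lipschitz Hessian. The idea is the
classical one of passing to the quadratic part near the equilibrium.

\begin{assume}[Incremental stability]\label{as:incr}
There is a continuous increasing function $\beta$ with $\beta(0)=0$ such that
$\norm{\varphi_t(\xi)-\varphi_t(\xi')}\le\beta(\norm{\xi-\xi'})$ for all
$\xi,\xi'\in X$ and $t\in T$.
\end{assume}

\begin{thm}\label{thm:global}
Suppose Assumption~\ref{as:incr} holds and $\calD$ is uniform on
$X\supseteq\ball(0,s_0)$, where $s_0>0$. Use the score
$G:=\ip{\nabla V}f+\lambda V$ with $\lambda>0$. Suppose that $G(0)=0$ and
$\nabla G(0)=0$. On a ball about $0$ containing all trajectories from $X$, suppose
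that $V(x)\ge\mu\norm x^2$, $\norm{\nabla^2G}\le B_2$, and $\nabla^2G$ is
$B_3$-Lipschitz, where $\mu,B_2,B_3>0$. Fix $\eta\in(0,1)$, let
$s:=\min\{s_0/2,\eta\lambda\mu/B_3\}$, and choose $r\in(0,s]$ with
$\beta(r)\le s\min\{1,\eta\lambda\mu/(3B_2)\}$.
If $\err(V)<\operatorname{vol}\ball(0,r)/\operatorname{vol}X$, then
\[
 \ip{\nabla V(x)}{f(x)}\le-(1-\eta)\lambda V(x)\quad
 \text{for all }x\in\tilde S:=\textstyle\bigcup_{t\in T}\varphi_t(\tilde X)\:,
\]
where $\tilde X:=\{\xi:\ball(\xi,r)\subseteq X\}$.
\end{thm}

The conditions on $G$ at the origin follow from $f(0)=0$, $V(0)=0$ and
$\nabla V(0)=0$. For a smooth system and a smooth family
$V_\theta(x)=x^\T P_\theta(x)x$ with $P_\theta\succeq\mu I$ and $\norm\theta\le B$,
the constants are uniform in $\theta$, and the normalized score is Lipschitz in
$\theta$. By Theorem~\ref{thm:param}(a), once
\[
 n>\frac{\operatorname{vol}X}{\operatorname{vol}\ball(0,r)}
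 \big(k\log(1+4R)+\log(1/\delta)\big)\:,
\]
every solution of \eqref{eq:opt} is a Lyapunov function on all of $\tilde S$, with
probability at least $1-\delta$.

\section{Conclusion}

One shattering dimension at the training margin controls the generalization of
learned certificates, sharply at every level of training error. Several
questions remain. The constant in Theorem~\ref{thm:main} is large. A factor
$\sqrt{\log n}$ separates Theorem~\ref{thm:minnorm} from
Proposition~\ref{prop:tail}. Our lower bounds use specially built classes, so
particular polynomial or kernel classes may admit faster rates.

\appendix

\section{Proofs for Section~\ref{sec:gen}}

Write $P=\calD$, $Pu=\int u\,dP$ and $P_nu=\frac1n\sum_iu(\xi_i)$.
If $\vc(\calV)\le v$, the patterns on an $m$-tuple form a subset of $\{0,1\}^m$ of
VC dimension at most $v$. We use two classical facts about such a set. By the
Sauer--Shelah lemma, its size is at most $\Gamma_v(m)$, and
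$\Gamma_v(m)\le(em/v)^v$ for $m\ge v\ge1$. By \citet{hlw}, the graph joining
members that differ in one coordinate has an orientation with all out-degrees at
most $v$. The following consequence is known \cite{hlw,bl,ahhm}.

\begin{lem}\label{lem:oig}
There is a rule that assigns to each tuple $y\in X^m$ and each pattern $b$ on it
a function $g:X\to\{0,1\}$ with $g(y_t)=b_t$ for all $t$, and that has the
following property. Suppose $(Y_t,b_t)_{t\le m+1}$ is exchangeable and its labels
almost surely form a pattern. Then the function $g$ built from the first $m$ pairs
satisfies $\Pr\{g(Y_{m+1})\ne b_{m+1}\}\le v/(m+1)$.
\end{lem}
\begin{proof}
Order each finite subset of $X$ lexicographically, and fix an orientation as above
that depends only on its set of patterns. For a new point $x$, consider the
patterns on the set $\{y_1,\dots,y_m,x\}$ that extend $b$. If there is none, predict
$0$. If there is one, use its label at $x$. If there are two, use the head of the
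edge between them. Given $m+1$ pairs forming a pattern, the leave-one-out
mistakes correspond to distinct edges directed out of that pattern. There are at
most $v$ of them, and exchangeability gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first treat a single error level.

\begin{prop}\label{prop:level}
Let $r\in(0,1]$, $\ell>0$, $H:=v\log(e/r)+\ell$ and $\tau:=210\sqrt{rH/n}$.
Let $\calE$ be the event that some $V\in\calV$ has $\err(V)\le r$ and
$\err(V)-\emp(V)>\tau$. Then $\Pr(\calE)\le e^{-\ell}$.
\end{prop}

Suppose to the contrary that $\Pr(\calE)>e^{-\ell}$. Then $\tau<r$. Until we reach
a contradiction, $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ has the law $P^n$
conditioned on $\calE$, and $V$ is a witness chosen as a function of
$\boldsymbol\xi$. Define
\begin{gather*}
 A:=\{x:h(x,V)>0\}\:,\qquad J:=\{i:h(\xi_i,V)\le-\gamma\}\:,\\
 \epsilon:=P(A)\le r\:,\qquad \kappa:=1-|J|/n\:,\qquad
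 \Delta:=\epsilon-\kappa>\tau\:,\qquad q:=(\epsilon+\kappa)/2\in(0,1)\:.
\end{gather*}
Let $m_j:=2^j\lceil v/r\rceil$, let $N$ be the least index with $m_N\ge4v/\tau$, and
put $M:=m_N+1$. Since $v/r\le m_0\le2v/r<4v/\tau$, we have $m_N<8v/\tau$. Therefore
\begin{align}
 2^N\le8r/\tau\:,\qquad M\le9v/\tau\le n\tau/(2r)<n/2\:, \label{eq:sizes}
\end{align}
where we used $n\tau^2=210^2rH\ge18rv$. It follows that $qM\le n\Delta/2$, and so
$\kappa n=qn-n\Delta/2\le q(n-M)$. Hence
\begin{align}
 |J|-j=(n-j)-\kappa n\ge(1-q)(n-j)>0\qquad\text{for }0\le j\le M\:. \label{eq:room}
\end{align}

\paragraph{The hybrid sample.}
Given $\boldsymbol\xi$, draw i.i.d.\ Bernoulli$(q)$ labels $b_1,\dots,b_M$.
If $b_t=1$, draw $Y_t$ independently from $P(\cdot\mid A)$. If $b_t=0$, choose
$i$ uniformly among the indices in $J$ not chosen before, and set $Y_t=\xi_i$.
This is possible by \eqref{eq:room}. Given $\boldsymbol\xi$, the pairs $(Y_t,b_t)$
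are exchangeable, and $V$ shows that their labels form a pattern. Let $U_m$ be the
set of indices chosen in the first $m$ steps.

The next lemma is the key step. It says that the unchosen training points behave
as if they were independent of the hybrid sample, at a cost equal to the number
of patterns.

\begin{lem}\label{lem:dom}
Let $m\le M$. For $y\in X^m$ and $b\in\{0,1\}^m$, let $w_{y,b}\ge0$ be a jointly
measurable function on $X$ with $Pw_{y,b}\le1$. Then
\[
 \E\prod_{i\notin U_m}w_{Y_{1:m},b_{1:m}}(\xi_i)\le e^\ell\,\Gamma_v(m)\:.
\]
\end{lem}
\begin{proof}
Write $(a)_z=a(a-1)\cdots(a-z+1)$. Fix $b\in\{0,1\}^m$ with $z$ zeros, and an
injection $\iota$ from its zero positions to $\{1,\dots,n\}$. Given
$\boldsymbol\xi$, these labels and indices occur with probability
$q^{m-z}(1-q)^z/(|J|)_z$ if $\iota$ maps into $J$, and otherwise never. The
$m-z$ fresh points then each have density $\ind_A/\epsilon$ with respect to $P$.
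By $q\le\epsilon$ and \eqref{eq:room},
\[
 \Big(\frac q\epsilon\Big)^{m-z}\frac{(1-q)^z}{(|J|)_z}\le\frac1{(n)_z}\:.
\]
The density of $\boldsymbol\xi$ with respect to $P^n$ is at most $e^\ell$. So
the contribution of $(b,\iota)$ to the expectation is at most
\[
 \frac{e^\ell}{(n)_z}\int\ind\{b\text{ is a pattern on }y\}
 \prod_{i\notin\operatorname{im}\iota}w_{y,b}(\xi_i)\;
 dP^n(\boldsymbol\xi)\prod_{t:b_t=1}dP(y_t)\:,
\]
where $y_t=\xi_{\iota(t)}$ at the zero positions. Under this product measure, $y$
has law $P^m$ and is independent of the remaining $\xi_i$. The integral is thus at
most $P^m\{y:b\text{ is a pattern on }y\}$. Summing over the $(n)_z$ injections,
and then over $b$, gives $e^\ell$ times the expected number of patterns on $y$.
\end{proof}

\paragraph{Approximating the violation set.}
For $0\le j\le N$, let $g_j$ be the function that Lemma~\ref{lem:oig} builds from
the first $m_j$ hybrid pairs. Let $g_{-1}:=0$. Define
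\[
 a_j:=P(A\cap\{g_j=0\})+\frac1n\sum_{i\in J}g_j(\xi_i)\:,\qquad
 Z_j:=Pg_j-P_ng_j-\Delta\:,\qquad z_j:=\E Z_j\:.
\]
For $j\ge0$, given $\boldsymbol\xi$ and the first $m_j$ steps, $g_j$ errs on the
next pair with probability
\[
 \frac q\epsilon P(A\cap\{g_j=0\})+
 \frac{1-q}{|J\setminus U_{m_j}|}\sum_{i\in J\setminus U_{m_j}}g_j(\xi_i)
 \ \ge\ \frac{a_j}2\:.
\]
Here we used $q\ge\epsilon/2$, $1-q\ge(1-\kappa)/2=|J|/(2n)$, and $g_j(\xi_i)=0$
for $i\in U_{m_j}$. Lemma~\ref{lem:oig} gives
\begin{align}
 \E a_j\le2v/m_j\le2r\,2^{-j}\:. \label{eq:aj}
\end{align}
The last bound also holds for $j=-1$, since $a_{-1}=\epsilon$. Next, we have
$P_ng_j\le\kappa+\frac1n\sum_{i\in J}g_j(\xi_i)$ and
$Pg_j\ge\epsilon-P(A\cap\{g_j=0\})$. Also,
$P|g_j-\ind_A|=Pg_j-\epsilon+2P(A\cap\{g_j=0\})$. These give
\begin{align}
 Z_j\ge-a_j\:,\qquad P|g_j-\ind_A|\le Z_j+2a_j\:. \label{eq:self}
\end{align}
The first inequality, \eqref{eq:aj} and the choice of $N$ yield
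\begin{align}
 z_N\ge-\tau/2\:,\qquad\text{while}\qquad z_{-1}=-\E\Delta\le-\tau\:. \label{eq:ends}
\end{align}
The second inequality in \eqref{eq:self} controls $g_j$ even where
$-\gamma<h(\cdot,V)\le0$, although no hybrid point lies there.

\paragraph{Chaining.}
Fix $0\le j\le N$, and write $u=g_j-g_{j-1}$ and $U=U_{m_j}$. By \eqref{eq:aj} and
\eqref{eq:self},
\begin{align}
 \E P|u|\le z_j+z_{j-1}+12r\,2^{-j}\:. \label{eq:var}
\end{align}
Let $\lambda:=2^{j/2}\sqrt{H/(nr)}=2^{j/2}\tau/(210r)$. By \eqref{eq:sizes} and
$\tau<r$, we have $\lambda\le\sqrt8/210<1/4$. Moreover
$m_j/n\le2^{j+1}v/(nr)\le2\lambda^2\le\lambda$.

The function $u$ takes values in $\{-1,0,1\}$ and is determined by the first $m_j$
hybrid pairs (set $u=0$ for labels that are not a pattern). Since
$e^x\le1+x+x^2$ for $|x|\le1$, the function
$w=\exp(\lambda(Pu-u)-\lambda^2P|u|)$ satisfies $Pw\le1$. Furthermore,
$\ell+\log\Gamma_v(m_j)\le\ell+v\log(2^{j+1}e/r)\le(j+2)H$.
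Lemma~\ref{lem:dom} and Jensen's inequality now give
\begin{align}
 \E\sum_{i\notin U}\big(Pu-u(\xi_i)\big)\le\lambda n\,\E P|u|+\frac{(j+2)H}\lambda\:.
 \label{eq:unused}
\end{align}
For the chosen indices we use $-u\le g_{j-1}$. The sum
$\sum_{i\in U}g_{j-1}(\xi_i)$ vanishes if $j=0$. Otherwise it is at most the number
of mistakes of $g_{j-1}$ on the pairs $m_{j-1}<t\le2m_{j-1}$. By exchangeability
and Lemma~\ref{lem:oig}, this number has mean at most $v$. Thus
\begin{align}
 \E\sum_{i\in U}\big(Pu-u(\xi_i)\big)\le m_j\E P|u|+v
 \le\lambda n\,\E P|u|+\frac H\lambda\:. \label{eq:used}
\end{align}
The left sides of \eqref{eq:unused} and \eqref{eq:used} add up to $n(z_j-z_{j-1})$.
Using \eqref{eq:var} and $\lambda r2^{-j}=H/(\lambda n)=2^{-j/2}\tau/210$, we obtain
\[
 (1-2\lambda)z_j\le(1+2\lambda)z_{j-1}+\omega_j\:,\qquad
 \omega_j:=(j+27)\,2^{-j/2}\,\frac\tau{210}\:.
\]
Since $\sum_{j\ge0}(j+27)2^{-j/2}<101$, we have $\sum_j\omega_j<\tau/2$.

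We claim that $z_j\le-\tau+\sum_{i=0}^j\omega_i$ for $-1\le j\le N$. The case $j=-1$
is in \eqref{eq:ends}. If the claim holds for $j-1$, then $z_{j-1}<0$, so
$(1-2\lambda)z_j\le z_{j-1}+\omega_j<0$. Hence $z_j<0$, and
$z_j\le(1-2\lambda)z_j\le z_{j-1}+\omega_j$. This proves the claim. It gives
$z_N<-\tau/2$, which contradicts \eqref{eq:ends} and proves
Proposition~\ref{prop:level}.

\paragraph{All error levels.}
Apply Proposition~\ref{prop:level} with $r=2^{-i}$ and $\ell=\log(2^{i+1}/\delta)$
for each $i\ge0$. The failure probabilities sum to at most $\delta$.
If $\epsilon=\err(V)\in(r/2,r]$, then $r\le2\epsilon$ and
$H\le2v\log(e/\epsilon)+\log(1/\delta)$. This gives \eqref{eq:main} with $C=420$.
The case $\epsilon=0$ is trivial.

For \eqref{eq:emp} we may assume $\epsilon>\max\{\hat e,v/n\}$.
If $\epsilon\le2\hat e$, the square root in \eqref{eq:main} is at most $\sqrt2$
times the one in \eqref{eq:emp}. If $\epsilon>2\hat e$, then \eqref{eq:main} gives
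$n\epsilon\le840^2(v\log(e/\epsilon)+\log(1/\delta))$, and
$\log(e/\epsilon)\le\log(en/v)\le2\log(e+n/v)$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $m=\min\{v,n\}\ge1$, and take $m$ points that carry all patterns. Fill $n$
positions with them, using each at least $\lfloor n/m\rfloor\ge n/(2m)$ times. Let
$s_j$ be the sum of the signs on the copies of the $j$-th point. A function
realizing the pattern $b_j=\ind\{s_j>0\}$ has
$\sum_i\varepsilon_ih(y_i,V)\ge\gamma\sum_j\max\{-s_j,0\}$. By Khintchine's
inequality, a sum of $l$ signs has mean absolute value at least $\sqrt{l/2}$, so
$\E\max\{-s_j,0\}\ge\frac14\sqrt{n/m}$. Hence $n\calR_n\ge\gamma\sqrt{nm}/4$, that is,
$m\le16n\varrho$.

Let $\pi_l$ be the probability that some $V$ with $\err(V)\ge\epsilon$ meets the
margin on $l$ i.i.d.\ points. It is nonincreasing in $l$. Fix $b\in\{0,1\}^n$ with
$|b|$ ones, and condition on the $\xi_i$ with $b_i=0$. If such a $V$ exists for these
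points, then all the other points violate it with probability at least
$\epsilon^{|b|}$. So $b$ is a pattern on $\boldsymbol\xi$ with probability at least
$\pi_n\epsilon^{|b|}$. Summing over $b$ gives $\pi_n(1+\epsilon)^n\le\Gamma_v(n)$.

The bound \eqref{eq:rad} is trivial if $\varrho\ge1/16$. Otherwise
$v/n\le16\varrho<1$. It then follows from $\log(1+\epsilon)\ge\epsilon\log2$ on
$[0,1]$, from $\log\Gamma_v(n)\le v\log(en/v)$, and from the monotonicity of
$x\log(e/x)$ on $[0,1]$. \qed

\subsection{Proofs of Theorems~\ref{thm:param} and \ref{thm:rkhs}}

Give $\calV$ the pseudometric $\sup_\xi|h(\xi,V)-h(\xi,V')|$. Let $N$ be the largest
size of a subset with pairwise distances greater than $\gamma/2$, and fix such a
subset. Every solution $V$ of \eqref{eq:opt} is within $\gamma/2$ of a member $V'$.
The set $\{h(\cdot,V')>-\gamma/2\}$ then contains $\{h(\cdot,V)>0\}$ and contains no
$\xi_i$. A fixed set of measure greater than $\epsilon$ is missed with probability at
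most $e^{-n\epsilon}$. By a union bound, all solutions have
$\err\le(\log N+\log(1/\delta))/n$ with probability at least $1-\delta$.
Functions realizing distinct patterns on a tuple are more than $\gamma$ apart, so
also $\vc(\calV)\le\log_2N$. It remains to bound $N$.

For Theorem~\ref{thm:param}(a), the parameters of the $N$ functions are more than
$B/(2R)$ apart. Comparing volumes gives $N\le(1+4R)^k$.

For the other two classes we use the dual Sudakov inequality
\cite[Section~3.3]{lt}. For any seminorm $\norm\cdot_*$ on a Euclidean space with
standard Gaussian vector $\mathbf g$, it states that the unit ball is covered by
$\exp(C(\E\norm{\mathbf g}_*/s)^2)$ seminorm balls of radius $s$. Both classes lie
in the image of a Hilbert ball of radius $B$ under a linear map $a\mapsto V_a$.
Finitely many parameters span a finite-dimensional subspace, so
\[
 \log N\le C(BL_hW/\gamma)^2\:,
\]
where $W$ bounds $\E\norm{V_{\mathbf g}}_{\calV}$ over all such subspaces.
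For Theorem~\ref{thm:param}(b), we have
$\norm{V_Q}_{\calV}\le(B_z^2+2B_zB_{Dz})\norm Q_{\mathrm{op}}$, and a $d\times d$
Gaussian matrix has mean operator norm at most $2\sqrt d$. This proves the claim.

For Theorem~\ref{thm:rkhs}, let $\Sigma=\int ww^\T d\nu$ and
$\norm x_\Sigma=\norm{\Sigma^{1/2}x}$. A Gaussian vector with covariance $\Sigma$ has
mean norm at most $\sqrt{\operatorname{tr}\Sigma}\le B_\theta$. We have
$V_a(x)=\ip a{k_x}$ and $\ip{\nabla V_a(x)}u=\ip a{k_{x,u}}$, where
$k_x=\phi(\ip xw+b)$ and $k_{x,u}=\phi'(\ip xw+b)\ip uw$. In $L^2(\nu)$, for
$\norm u,\norm{u'}\le1$, we have $\norm{k_x}\le1$ and
\[
 \norm{k_x-k_{x'}}\le L_\phi\norm{x-x'}_\Sigma\:,\qquad
 \norm{k_{x,u}-k_{x',u'}}^2\le2L_\phi^2\norm{u-u'}_\Sigma^2
 +2L_{\phi'}^2B_\theta^2\norm{x-x'}_\Sigma^2\:.
\]
Projection onto a subspace preserves these bounds. By the Sudakov--Fernique
inequality, a centered Gaussian process with smaller increments has a smaller
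expected supremum. Comparing with processes that are linear in $x$ and $u$ gives
\[
 \E\sup_S|V_{\mathbf g}|\le1+2L_\phi B_SB_\theta\:,\qquad
 \E\sup_S\norm{\nabla V_{\mathbf g}}\le\sqrt2B_\theta(L_\phi+L_{\phi'}B_\theta B_S)\:.
\]
So we may take $BL_hW/\gamma\le2R$. \qed

\subsection{Proof of Theorem~\ref{thm:minnorm}}

The reduction to counting and the induction on variance follow \citet{hk}. For
linear constraints, they use that the two conditional means $\bar w_0,\bar w_1$ below
are at distance at least one. This fails for convex constraints. We use instead
the separation of individual solutions, and a different potential.

Rescale $h$ and $w$ so that $\gamma=2$ and $L=1$. Then $B=2R$; put $K:=2R^2$. Fix
$n+m$ points, and let $c_i(w):=h(\xi_i,V_w)+1$. For a set $I$ of $m$ indices, let
$w_I$ be the point of least norm in $\calW$ with $c_i\le0$ for all $i\notin I$.
Call $I$ \emph{bad} if both of the following hold:
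\begin{enumerate}
\item[(i)] some $w\in\calW$ with $\norm w\le B$ has $c_i(w)\le-1$ for all $i\notin I$;
\item[(ii)] $c_i(w_I)>1$ for all $i\in I$.
\end{enumerate}

\begin{lem}\label{lem:count}
For every $\lambda\in(0,1/(2e)]$, there are at most
$\lambda^{-m}\exp(400\lambda^2K^2)$ bad sets.
\end{lem}
\begin{proof}
For a bad set $I$, (i) is Slater's condition. It provides multipliers
$\alpha^I_i\ge0$, vanishing for $i\in I$, such that
\begin{align}
 \tfrac12\norm w^2+\sum_i\alpha_i^Ic_i(w)\ge\tfrac12\norm{w_I}^2
 \qquad\text{for all }w\in\calW\:. \label{eq:kkt}
\end{align}
Inserting the point from (i) shows that $\sum_i\alpha^I_i\le K$. For distinct bad
sets $I,I'$, an index $i\in I\setminus I'$ has $c_i(w_I)>1$ and $c_i(w_{I'})\le0$.
Hence $\norm{w_I-w_{I'}}>1$.

Let $I$ be uniform on a nonempty family $\calF$ of bad sets. Put $\bar w=\E w_I$ and
$s=\E\norm{w_I-\bar w}^2$. With $\psi(s):=400\lambda^2K^2s/(1+s)$, we prove by
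induction on $|\calF|$ that
\begin{align}
 \log|\calF|\le\big(m-|\textstyle\bigcap\calF|\big)\log(1/\lambda)+\psi(s)\:.
 \label{eq:induct}
\end{align}
This implies the lemma, and it is clear for $|\calF|=1$.

Let $|\calF|\ge2$. For an independent copy $I'$ of $I$, we have
$s=\frac12\E\norm{w_I-w_{I'}}^2\ge1/4$. Averaging \eqref{eq:kkt} at $w=\bar w$ gives
$\sum_i(\E\alpha_i^I)c_i(\bar w)\ge s/2$. So some $i$ has $\E\alpha^I_i>0$ and
$c_i(\bar w)\ge s/(2K)$. Let $\pi=\Pr\{i\in I\}$. The first property gives $\pi<1$.
The second gives $\pi>0$, since otherwise $c_i(\bar w)\le0$ by convexity.

Split $\calF$ into $\calF_1$, the sets containing $i$, and $\calF_0$, the others.
Denote their means and variances by $\bar w_1,s_1$ and $\bar w_0,s_0$. Convexity gives
$c_i(\bar w_0)\le0$, so $s/(2K)\le\norm{\bar w-\bar w_0}=\pi\norm{\bar w_1-\bar w_0}$.
By the law of total variance,
\[
 D:=s-(1-\pi)s_0-\pi s_1=\pi(1-\pi)\norm{\bar w_1-\bar w_0}^2
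 \ge\frac{(1-\pi)s^2}{4K^2\pi}\:.
\]
Now $\log|\calF|$ equals $(1-\pi)\log|\calF_0|+\pi\log|\calF_1|$ plus the binary entropy
of $\pi$, which is at most $\pi\log(e/\pi)$. Both $\bigcap\calF_0$ and $\bigcap\calF_1$
contain $\bigcap\calF$, and the latter also contains $i\notin\bigcap\calF$. By the
induction hypothesis and the concavity of $\psi$, \eqref{eq:induct} follows if
\[
 \pi\log(e\lambda/\pi)\le\psi'(s)D\:.
\]
If $\pi\ge e\lambda$, the left side is nonpositive. Otherwise $\pi<1/2$, and
$s/(1+s)\ge1/5$ gives $\psi'(s)D\ge2\lambda^2/\pi$. The left side is at most
$2\lambda^2/\pi$, because $\log(ex)\le2x^2$ for all $x>0$.
\end{proof}

Taking $1/\lambda=2e+20K/\sqrt m$ leaves at most $(e/\lambda)^m$ bad sets. Let $Z$ equal
$\err(V_{\hat w})$ when \eqref{eq:opt} is feasible, and $0$ otherwise. For $n+m$
i.i.d.\ points, $\E Z^m$ is the probability that the last $m$ indices form a bad set.
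By exchangeability,
\[
 \E Z^m\le(e/\lambda)^m\Big/\binom{n+m}m\le\Big(\frac{em}{\lambda n}\Big)^m\:.
\]
Let $m=\lceil\log(1/\delta)\rceil$. By Markov's inequality,
$Z\le e^2(2em+40R^2\sqrt m)/n$ with probability at least $1-\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

Let $\calD$ be uniform on $\{1,\dots,2n\}$. The set of sampled points has some size
$u\le n$ with probability at least $1/n$, and is uniform given its size. Choose a
maximal family $\mathcal C$ of $u$-sets with $|F\setminus F'|\ge t$ for distinct
members. Each $u$-set $F$ has at most $\sum_{j<t}(2n)^{2j}\le(2n)^{2t-1}$ sets $F'$ of
size $u$ with $|F\setminus F'|<t$. By maximality, the sampled set lies in
$\mathcal C$ with probability at least $(2n)^{-2t}$.

Let $\calW$ be the Euclidean space with orthonormal basis $e_0,e_1,\dots,e_{2n}$ and
$(e_F)_{F\in\mathcal C}$. Put $K=4n/\sqrt t$, $a=2/\sqrt t$ and
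$\ind_F=\sum_{i\in F}e_i$. For $i\in F\in\mathcal C$, define
\[
 w_F=\sqrt K\,e_0+a\ind_F+2e_F\:,\qquad x_{i,F}=w_F/K+e_i-\ind_F/u\:.
\]
Then $\norm{w_F}^2=K+4u/t+4\le3K$. The vector $e_i-\ind_F/u$ is orthogonal to $w_F$,
so $\norm{x_{i,F}}\le2$. Set $\gamma=2$ and $h(i,V_w)=c_i(w)-1$, where
\[
 c_i(w)=\max\Big\{\max_{F\ni i}\ip{x_{i,F}}{w_F-w},\
 \max_{F\not\ni i}\big(2\ip{e_F}w-1\big)\Big\}
\]
and $F$ ranges over $\mathcal C$. These functions are convex and $2$-Lipschitz.
At $w=4\sqrt Ke_0$ we have $\ip{x_{i,F}}{w_F-w}=\norm{w_F}^2/K-4$, so every $c_i(w)\le-1$.
Thus \eqref{eq:opt} is always feasible with $B=4\sqrt K$, and $R^2=16K=64n/\sqrt t$.

Suppose the sampled set is $F'\in\mathcal C$. For $F\ne F'$, $i\in F\cap F'$ and
$l=|F\setminus F'|\ge t$,
\[
 \ip{x_{i,F}}{w_F-w_{F'}}=\frac{a^2l+4}K-\frac{al}u\le\frac{2a^2l}K-\frac{al}n=0\:.
\]
Hence $c_i(w_{F'})\le0$ for all $i\in F'$. Conversely, let $w$ satisfy these
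constraints. Averaging $\ip{x_{i,F'}}{w_{F'}-w}\le0$ over $i\in F'$ gives
$\ip{w_{F'}}{w_{F'}-w}\le0$, and so $\norm w\ge\norm{w_{F'}}$. Therefore
$\hat w=w_{F'}$. Finally, $c_i(w_{F'})\ge3$ for each of the at least $n$ points
$i\notin F'$, so $\err(V_{\hat w})\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We encode independent bits in a stable planar flow. The counting arguments that
follow are classical in classification \cite{ehkv,ao}.

\paragraph{The systems.}
Let $X=\{x_1,\dots,x_N\}$ consist of distinct points of the unit circle. Choose
$\rho\in(0,1/4]$ so small that the closed discs $D_i=\ball(x_i,\rho)$ are disjoint and
the segment $[0,x_i]$ meets only $D_i$. Fix a smooth $\chi:\R_+\to[0,1]$ equal to $1$
near $0$ and to $0$ on $[1/2,\infty)$. For $\sigma\in\{\pm1\}^N$, let $\Psi_\sigma$
rotate each $x\in D_i$ about $x_i$ by the angle
$\sigma_i\frac\pi2\chi(\norm{x-x_i}/\rho)$, and fix all other points. This is a smooth
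diffeomorphism with inverse $\Psi_{-\sigma}$. Its Jacobian has norm at most
$1+\frac\pi2\sup|\chi'|$, whatever $N$ and $\rho$ are. Define
\[
 \varphi^\sigma_t(x)=\Psi_\sigma\big(e^{-t}\Psi_{-\sigma}(x)\big)\:,\qquad
 V_\sigma(x)=\norm{\Psi_{-\sigma}(x)}^2\:,
\]
and let $f_\sigma$ and $h_\sigma$ be the vector field and score of this flow. The flow
has the claimed stability, and $\ip{\nabla V_\sigma}{f_\sigma}=-2V_\sigma$. The
trajectories from $X$ stay in $S=\ball(0,2)$, where $f_\sigma$, $V_\sigma$ and
$\nabla V_\sigma$ are bounded by a universal constant. So $L_h\le C$. We record three
facts.
\begin{enumerate}
\item[(F1)] The trajectory $\Psi_\sigma(e^{-t}x_i)$ depends only on $\sigma_i$ and
avoids the other discs. So $h_\sigma(x_i,V_s)$ depends only on $i,\sigma_i,s_i$. If
$s_i=\sigma_i$, it equals $\max_{t\in T}(-e^{-2t})=-\gamma$.
\item[(F2)] We have $f_\sigma(x_i)=-\sigma_ix_i^\perp$, where $\perp$ is rotation by
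$\pi/2$. For any $C^1$ function $V$, the scores at time $0$ for the two values of
$\sigma_i$ thus sum to $2V(x_i)$. If $V(x_i)>0$, at least one is positive.
\item[(F3)] By (F1) and (F2), $0<h_\sigma(x_i,V_s)\le C$ if $s_i\ne\sigma_i$.
\end{enumerate}

\paragraph{Parts (a) and (b).}
Take $\sigma=(1,\dots,1)$ and $\calD$ uniform. Let $\calV$ consist of the $V_s$ for
which $s$ has at most $v$ negative entries. By (F1) and (F3), $\vc(\calV)=v$, and
$\err(V_s)$ and $\emp(V_s)$ are the true and empirical masses of $\{x_i:s_i=-1\}$.
Grouping the Rademacher signs by point and using Cauchy--Schwarz gives
$n\calR_n(\calV)\le\gamma\sqrt n+C\sqrt{vn}$.

Call a point \emph{light} if its sample count is at most a given threshold.
Multinomial counts are negatively associated, so the number of light points has
variance at most its mean. If the mean is at least $8v$, Chebyshev's inequality gives
at least $v$ light points with probability at least $1/2$. We then take $s$ negative
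on exactly $v$ of them.

For (a), let $a=n/v$ and $N=\lceil4n/\log a\rceil$, and use the threshold $0$. A point
is light with probability $(1-1/N)^n\ge e^{-2n/N}\ge a^{-1/2}$. The mean is thus at
least $4v\sqrt a/\log a\ge8v$ for large $a$. The resulting $V_s$ solves \eqref{eq:opt}
and has $\err(V_s)=v/N\ge v\log(a)/(5n)$.

For (b), we use the reverse Chernoff bound of \citet{ky}. If $0<\pi,\eta\le1/2$ and
$\eta^2\pi n\ge3$, it states that
$\Pr\{\operatorname{Bin}(n,\pi)\le(1-\eta)\pi n\}\ge e^{-9\eta^2\pi n}$. Take $\pi=1/N$,
$\eta^2=N\log(1/r)/(18n)$, and the threshold $(1-\eta)n/N$. The conditions hold when
$1/r$ is large. The mean is at least $N\sqrt r=v/\sqrt r\ge8v$. The resulting $V_s$ has
$\err(V_s)=r$ and $\err(V_s)-\emp(V_s)\ge\eta r=\sqrt{rv\log(1/r)/(18n)}$.

\paragraph{Parts (c) and (d).}
Let $2\le N\le n$. Put mass $1/(2n)$ on each of $x_2,\dots,x_N$ and the rest on $x_1$.
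Draw $\sigma$ uniformly. Each $x_i$ with $i\ge2$ is unsampled with probability at
least $1/2$. In that case $\sigma_i$ is independent of the data by (F1), and by (F2)
the learner fails at $x_i$ with probability at least $1/2$. The fraction of
$x_2,\dots,x_N$ at which it fails thus has mean at least $1/4$, and is at least $1/8$
with probability at least $1/7$. Hence, for some $\sigma$, we have
$\err\ge(N-1)/(16n)$ with probability at least $1/7$. It remains to place all the
$V_s$ in a class of the required kind, which makes \eqref{eq:opt} feasible by (F1).

For (c), let $N=\lfloor k\log_2B\rfloor$. A maximal $1$-separated subset of the ball
of radius $B$ in $\R^k$ has at least $B^k\ge2^N$ points. Assign distinct points
$\theta_s$ of it to the vectors $s\in\{\pm1\}^N$, and define the family
\[
 g(x,\theta)=\norm x^2+\sum_s\chi(\norm{\theta-\theta_s})\big(V_s(x)-\norm x^2\big)\:.
\]
At most one summand is nonzero at each $\theta$. So $g$ is smooth,
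$g(\cdot,\theta_s)=V_s$, and $L\le C$.

For (d), let $N=\lfloor B^2\rfloor-1$. Let $\psi_{i,\pm}$ equal $V_s(x)-\norm x^2$ on
$D_i$, where $s_i=\pm1$, and vanish elsewhere. Take
$V_w=w_0\norm x^2+\sum_{i,\pm}w_{i,\pm}\psi_{i,\pm}$ and $\calW=\{w:w_0=1\}$. Each $V_s$
has a parameter of norm $\sqrt{N+1}\le B$. The score is convex in $w$, and
$L\le C$ because the discs are disjoint. \qed

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Theorem~\ref{thm:global}}

Put $\rho=\beta(r)\le s$. Let $x=\varphi_t(\xi)$ with $\xi\in\tilde X$ and $t\in T$. The
ball $\ball(\xi,r)$ has probability greater than $\err(V)$. It therefore contains a
point $\xi'$ along whose trajectory $G\le0$. Then $x'=\varphi_t(\xi')$ satisfies
$G(x')\le0$ and $\norm{x-x'}\le\rho$. Since $\norm{\nabla G(y)}\le B_2\norm y$, we get
$G(x)\le B_2(\norm x+\rho)\rho$. Consequently,
\begin{align}
 G(x)\le\frac{2B_2\rho}s\norm x^2\le\frac23\eta\lambda\mu\norm x^2
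 \qquad\text{for }x\in\tilde S\text{ with }\norm x\ge s\:. \label{eq:outer}
\end{align}
Let $Q(x)=\frac12x^\T\nabla^2G(0)x$. By Taylor's theorem, for $\norm x\le s$,
\[
 |G(x)-Q(x)|\le\tfrac16B_3\norm x^3\le\tfrac16\eta\lambda\mu\norm x^2\:.
\]
The sphere of radius $s$ lies in $\tilde X\subseteq\tilde S$, because $s+r\le s_0$. On
this sphere, \eqref{eq:outer} gives $Q(x)\le\frac56\eta\lambda\mu\norm x^2$. By
homogeneity this holds for all $x$, and so $G(x)\le\eta\lambda\mu\norm x^2$ for
$\norm x\le s$. Together with \eqref{eq:outer}, this shows that $G\le\eta\lambda V$ on
all of $\tilde S$. \qed

\end{document}
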